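# The Exact Size of Overfitting in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a multivariate convex function is known to be inconsistent at a corner of the cube, and its subgradients there are not bounded in probability. We determine the size of these effects. In dimension $d\ge2$, the estimate at a corner diverges at the exact rate $(\log n)^{d-1}$, and under Gaussian errors it has a Fréchet limit law. On a face of codimension $k$ the rate is $(\log n)^{k-1}$. These rates come from a formula that gives the smallest error attainable by a least squares solution on any closed part of the boundary of any convex body. The largest subgradient has exact order $n$, whatever the domain. We also give a necessary and sufficient condition for consistency along a sequence of points.

*Keywords:* Convex regression, Overfitting, Boundary behavior, Macbeath region, Fréchet distribution

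## 1 Introduction

Convex regression (CR) fits a convex function to data by least squares. It goes back to Hildreth (1954), needs no smoothing parameter, and is widely used to estimate cost and production functions (Kuosmanen, 2008). It is consistent on compact subsets of the interior of the domain (Seijo and Sen, 2011; Lim and Glynn, 2012).

At the boundary, CR overfits. In one dimension, Ghosal and Sen (2017) proved inconsistency at an endpoint, and Balázs et al. (2015) observed that extrapolation can make the expected error infinite. The closest work to ours is Liao et al. (2024). Their Theorems 1 and 2 show that, at a corner of $[0,1]^d$, the error exceeds some small constant with probability bounded away from zero, and that the subgradients are not bounded in probability. These results do not say how large the error is, or whether a large error is typical.

Most quantitative work on multivariate CR concerns averaged losses, and either bounds the fitted function or uses a lattice design (Han and Wellner, 2016; Kur et al., 2024). For instance, Cheng and Zhang (2026) show that a strip along a face can dominate the risk of the bounded estimator. We study the unconstrained estimator at the boundary itself and obtain four results.

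*Exact order of the error.* At a corner, every least squares solution tends to $+\infty$ in probability, at least at the rate $(\log n)^{d-1}$. This needs only errors with finite variance. With all moments finite, we prove a matching upper bound and extend the result to arbitrary convex bodies.

*A limit law.* With Gaussian errors, the CR estimate at a corner, divided by a deterministic sequence, converges to the Fréchet distribution $e^{-1/t}$.

*Subgradients.* The largest subgradient is of exact order $n$, and the subgradients at a corner grow polynomially.

*The boundary layer.* CR is consistent along a sequence of points exactly when their Macbeath regions contain a diverging expected number of observations.

The blow-up comes from design points that lie just outside a facet of the convex hull of the others. Such a point can be fitted exactly. If its relative height above the facet is $\delta$, convexity then forces values of order $1/\delta$ beyond it. Among $N$ facets, the smallest $\delta$ is about $1/N$. The main difficulty is to control the fit near the facets without losing any logarithmic factor, since on the cube the rate is itself logarithmic.

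Several tools are borrowed. Coverings by Macbeath regions come from Ewald et al. (1970) and Bárány and Larman (1988). Local perturbation of a least squares fit appears in Dümbgen et al. (2004) and, in general form, in Peng (2026). That a fitted value at a vertex of the hull is at least the response was used by Ghosal and Sen (2017) and Liao et al. (2024). Our arguments that add one observation are in the spirit of Efron (1965), Chen (1975), and Gärtner and Welzl (2001). The use of the Efron–Stein inequality for random polytopes follows Reitzner (2003).

Section 2 defines the estimators and the geometric quantities. Sections 3 to 6 state the four results, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Convex regression

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. We observe
$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
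Let $\mathcal L_n$ be the set of convex functions $f:\Omega\to\mathbb R$ that minimize $\sum_i(y_i-f(x_i))^2$. All its members have the same fitted values $\theta_i=f(x_i)$.

Let $\beta_i$ be the vector of smallest Euclidean norm for which the plane $\ell_i(x)=\theta_i+\beta_i^T(x-x_i)$ satisfies $\ell_i(x_k)\le\theta_k$ for all $k$. Put
$$\hat f_n=\max_i\ell_i,\qquad f_n^*=\max_{i:\,\theta_i\le y_i}\ell_i .$$
The first is the *CR estimator* of Liao et al. (2024). We call the second the *pruned estimator*. It also belongs to $\mathcal L_n$, by Lemma 3.

### 2.2 Depth

The Macbeath region of $z\in\Omega$ is the largest subset of $\Omega$ that is symmetric about $z$. It equals $z+E(z)$, where $E(z)=(\Omega-z)\cap(z-\Omega)$. We measure the depth of $z$ by
$$m(z)=m_n(z)=n|E(z)|.$$
For a nonempty closed set $S\subset\partial\Omega$, define
$$N_n(S)=n\,\big|\{z\in\tfrac12(S+\Omega):\ m(z)\le1\}\big|.$$
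On $[0,1]^d$ we have $m(z)=2^dn\prod_l\min\{z(l),1-z(l)\}$. If exactly $k\ge1$ coordinates of $x$ lie in $\{0,1\}$, integration gives
$$N_n(\{x\})\asymp(\log n)^{k-1},\qquad N_n(\partial\Omega)\asymp(\log n)^{d-1}.\tag{1}$$

### 2.3 Notations

We write $|A|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $h(z)$ for the distance from $z$ to $\partial\Omega$. Let $Q(z,r)=z+rE(z)$, and let $\|\cdot\|_z$ be the norm with unit ball $E(z)$. Positive constants $c,C$ may depend on the model but not on $n$. The symbol $\omega_n$ denotes an arbitrary sequence tending to infinity.

## 3 The size of the overfitting

Assumptions A1–A3 hold throughout. A4 and A5 are invoked where stated.

**A1.** The $x_i$ are i.i.d. with a density $\kappa$ on $\Omega$ that is bounded and bounded away from zero.

**A2.** The $\varepsilon_i$ are i.i.d. and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

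**A3.** $f_0$ is convex and Lipschitz on $\Omega$.

**A4.** $\Omega=[0,1]^d$.

**A5.** $\mathbb E|\varepsilon_1|^q<\infty$ for every $q\ge1$.

**Theorem 1.** *Let $S\subset\partial\Omega$ be nonempty and closed.*

*(i) Assume A4 or A5. If $N_n(S)\to\infty$, then*
$$\mathbb P\Big(\sup_S(f-f_0)\ge N_n(S)/\omega_n\ \text{ for all }f\in\mathcal L_n\Big)\to1 .$$

*(ii) Assume A5. For every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_S|f_n^*-f_0|>tN_n(S)\Big)\le C/t .$$
*If A4 also holds, the same bound holds for $\hat f_n$.*

By (1), under A4 and A5 the error of $\hat f_n$ at a point with $k\ge2$ coordinates in $\{0,1\}$ has exact order $(\log n)^{k-1}$ in probability. For $k=1$ it is bounded in probability, and by Theorem 4 it does not vanish.

**Remark 1.** Take $S=\{\mathbf 0\}$ in part (i). The probability in Theorem 1 of Liao et al. (2024) then tends to one for every threshold, under the same moment condition as theirs. We require $\kappa$ to be bounded below and $f_0$ to be Lipschitz. We do not require $\kappa$ to be continuous or $f_0$ to be differentiable.

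**Remark 2.** By Bárány and Larman (1988), $N_n(\partial\Omega)$ has the order of the expected number of vertices of the hull of $n$ uniform points in $\Omega$. The proofs do not use this interpretation.

## 4 The limit law at a corner

**Theorem 2.** *Assume A4, and suppose that $\kappa$ is continuous and the errors are Gaussian. There are constants $a_n\asymp(\log n)^{d-1}$ such that*
$$\mathbb P\big(\hat f_n(\mathbf 0)\le ta_n\big)\to e^{-1/t}\qquad\text{for every }t>0 .$$
*Moreover, $\hat f_n(\mathbf 0)=\inf_{f\in\mathcal L_n}f(\mathbf 0)$ with probability tending to one.*

The constant $a_n$ is the mean of the functional (A.11). The last assertion shows that, asymptotically, no other rule for choosing the subgradients reduces the overfitting at the corner.

## 5 The size of the subgradients

**Theorem 3.** *(i) Assume A4 or A5. With probability tending to one, every $f\in\mathcal L_n$ has a subgradient of norm at least $n/\omega_n$ at some interior point.*

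*(ii) Assume A5. Then $\limsup_n\mathbb P(\max_i\|\beta_i\|>tn)\le C/t$ for every $t>0$.*

*(iii) Assume A4, and let exactly $k\ge2$ coordinates of $x$ lie in $\{0,1\}$. With probability tending to one, every subgradient at $x$ of every $f\in\mathcal L_n$ has norm at least $n^{1/k}(\log n)^{k-1}/\omega_n$.*

Thus, under A5, the largest subgradient of the CR estimator has exact order $n$ on every convex body. Part (iii) with $k=d$ strengthens Theorem 2 of Liao et al. (2024).

## 6 The boundary layer

**Theorem 4.** *Assume A4 or A5. Let $v_n\in\Omega$ be deterministic, and put $\alpha=(8d)^{-3}$.*

*(i) If $m_n(v_n)\to\infty$, then, with probability tending to one, $|f(v_n)-f_0(v_n)|\le m_n(v_n)^{-\alpha}$ for all $f\in\mathcal L_n$.*

*(ii) If $m_n(v_n)$ is bounded, there is $c>0$ such that, for every $t\ge1$,*
$$\liminf_{n\to\infty}\mathbb P\big(f(v_n)-f_0(v_n)\ge t\ \text{ for all }f\in\mathcal L_n\big)\ge c/t .$$

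The proof of (ii) also applies along subsequences. Hence CR is consistent along $v_n$ if and only if $m_n(v_n)\to\infty$. In particular, it is inconsistent at every boundary point. The exponent $\alpha$ is not meant to be sharp.

## 7 Conclusions

We have found where CR overfits, the order of its values and of its largest subgradient, and its limit law at a corner.

Several questions remain. Our upper bounds at the boundary assume all moments, and the limit law assumes Gaussian errors. We have not shown that $a_n/(\log n)^{d-1}$ converges. For domains other than the cube, Theorem 1(ii) is proved only for the pruned estimator.

## Appendix: Proofs

Throughout, $n$ is large and $o$ is a fixed interior point of $\Omega$. Almost surely, the design points are interior and in general position. Put
$$\chi=\frac1{8d},\qquad\gamma=\chi^2,\qquad\alpha=\chi^3,\qquad\eta=n^{-\gamma},\qquad B=\sup_\Omega|f_0|+2\sigma+1 .$$
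A *subsample* is the sample with one observation deleted.

### A.1 Geometry near the boundary

Convexity gives
$$E((1-t)z+tx)\supset(1-t)E(z)+tE(x),\qquad0\le t\le1.\tag{A.1}$$
By John's theorem, for interior $z$ there are linear coordinates in which $E(z)$ lies between the balls of radii $1$ and $\sqrt d$. We call them *adapted to $z$*. The same theorem shows that, for any symmetric convex body $E$ with norm $\|\cdot\|_E$,
$$|\operatorname{conv}(E,\pm v)|\ge c(1+\|v\|_E)|E|.\tag{A.2}$$
The inradius of $Q(z,r)$ is $rh(z)$. Therefore
$$\operatorname{area}\partial Q(z,r)\le d\,r^{d-1}m(z)/(nh(z)).\tag{A.3}$$

**Lemma 1.** *Let $z$ be interior and let $x\in\Omega$.*

*(a) If $x\in Q(z,r)$, then $E(x)\subset(1+r)E(z)$. If also $r<1$, then $E(x)\supset(1-r)E(z)$.*

*(b) The midpoint $z'=(z+x)/2$ satisfies $m(z')\ge c(1+\|x-z\|_z)m(z)$ and $Q(z,r)\subset Q(z',1+2r)$.*

*(c) If $x\in\partial\Omega$ and $x_s=x+s(z-x)$, then $m(x_s)\le C(s/t)m(x_t)$ for $0<s\le t\le1/2$.*

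*(d) The set $\Omega_1=\{m\ge1\}$ is a convex body with boundary $\{m=1\}$. If $z$ maximizes a nonconstant affine function $\ell$ over $\Omega_1$, then $\Omega\cap\{\ell\ge\ell(z)\}\subset Q(z,C)$.*

*Proof.* (a) Apply (A.1) to the segment from $x$ to $z-(x-z)/r$, and to the segment from $z$ to $z+(x-z)/r$.

(b) The set $E(z')$ contains $E(z)/2$ and $\pm(x-z)/2$. Apply (A.2).

(c) Apply (b) to $x_s$ and $x_{2t-s}$, noting that $\|x_{2t-s}-x_s\|_{x_s}\ge2(t-s)/s$.

(d) The function $m$ is continuous and vanishes on $\partial\Omega$, and $m(o)>1$. By (A.1) and the Brunn–Minkowski inequality, $m^{1/d}$ is concave. This proves the first claim. If $\ell(x)\ge\ell(z)$, then $m((x+z)/2)\le1=m(z)$, and (b) applies. ∎

Choose a maximal set $z_1,\dots,z_J\in\{m=1\}$ such that the sets $Q(z_j,1/2)$ are disjoint, and put $h_j=h(z_j)$. A set of volume $V/n$ contains at most $2^dV$ of these sets. We call this the *packing bound*.

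For each $z$ with $m(z)=1$, the set $Q(z,1/2)$ meets some $Q(z_j,1/2)$. We then say that $z$ is *attached* to $j$. Lemma 1(a) gives
$$E(z)\subset3E(z_j),\qquad z\in Q(z_j,2),\tag{A.4}$$
and the same with $z$ and $z_j$ interchanged.

**Lemma 2.** *(a) The sets $Q(z_j,5)$ cover $\{m\le1\}$.*

*(b) Let $J_S(r)=\#\{j:Q(z_j,r)\cap S\ne\emptyset\}$. Then $J_S(11)\ge cN_n(S)$, and $J_S(r)\le Cr^CN_n(S)$ for $r\ge1$. In particular, $N_n(S)\ge c$.*

*(c) $\sum_j1/(nh_j)\le C$, and $\sum_j\min\{1,\omega_n/(nh_j)\}\to\infty$.*

*(d) For each $j$, at most $C(r,\zeta)$ indices $j'$ satisfy $n|Q(z_j,r)\cap Q(z_{j'},r)|\ge\zeta>0$.*

*Proof.* (a) By (A.1), $m>1$ on $(o+\Omega)/2$. If $m(x)\le1$, the first half of the segment $[x,o]$ therefore contains a point $z$ with $m(z)=1$. Then $x\in Q(z,1)$, and (A.4) applies.

(b) Let $A=\frac12(S+\Omega)\cap\{m\le1\}$. If $v\in A\cap Q(z_j,5)$, then $S$ meets $Q(v,1)\subset Q(z_j,11)$. With (a), this gives the first bound.

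Now let $x\in S\cap Q(z_j,r)$, and put $s=cr^{-d}$. Since $m\le(1+r)^d$ on $\Omega\cap Q(z_j,r)$, Lemma 1(c) shows that $A_j=x+s(Q(z_j,1/2)-x)$ lies in $A$. Its volume is $(s/2)^d/n$. If $v\in A_j$, then $E(v)\supset(s/2)E(z_j)$, so $Q(z_j,1/2)\subset Q(v,3r/s)$. By the packing bound, each $v$ lies in at most $Cr^C$ of the sets $A_j$. This gives the second bound. Finally, $J_S(5)\ge1$ by (a).

(c) By Lemma 1(a), $\sum_j1/(nh_j)\le C\int_{\{2^{-d}\le m\le2^d\}}h(v)^{-1}dv$. Write $v=x+s(o-x)$ with $x\in\partial\Omega$, so that $h(v)\ge cs$. By Lemma 1(c), for each $x$ the relevant values of $s$ lie in an interval of the form $[s_0,Cs_0]$. Hence the integral is bounded. Conversely, (a) and (A.3) give $\sum_j1/(nh_j)\ge c\operatorname{area}(\partial\Omega)$.

Join $j$ and $j'$ if some point is attached to both. The sets of attached points are closed and cover the connected surface $\partial\Omega_1$, so this graph is connected. For neighbors, (A.4) gives $h_{j'}\le9h_j$ and $Q(z_{j'},r)\subset Q(z_j,17r)$ for $r\ge1$. Thus $\Omega\subset Q(z_1,5\cdot17^J)$, which forces $J\to\infty$.

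If $nh_j\ge\sqrt{\omega_n}$ for all $j$, the second sum is at least $c\sqrt{\omega_n}$. Otherwise, by connectedness, at least $\min\{J,\log_9\sqrt{\omega_n}\}$ of its terms equal one.

(d) Let $A$ be the intersection. The symmetric set $A-A\subset2rE(z_{j'})$ has volume at least $\zeta/n$. By (A.2), $E(z_{j'})\subset C(r,\zeta)(A-A)$. Also $A-A\subset2rE(z_j)$. Hence $Q(z_{j'},1/2)\subset Q(z_j,C(r,\zeta))$, and the packing bound applies. ∎

### A.2 Properties of the fit

The fitted vector is the projection of $y$ onto a convex cone. Among feasible vectors it is characterized by
$$\sum_i(\theta_i-y_i)(\theta_i-g(x_i))\le0\qquad\text{for all convex }g.\tag{A.5}$$
Hence deleting an observation with $\theta_i=y_i$ does not change the other fitted values. At a vertex $x_i$ of the design hull, any value can be supported by a sufficiently steep plane. Raising $\theta_i$ therefore preserves feasibility, so $\theta_i\ge y_i$ there.

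**Lemma 3.** *For every $k$,*
$$\theta_k-y_k\le\sum_{l\ne k:\ \ell_l(x_k)=\theta_k}(y_l-\theta_l)_+ .$$
*Consequently $f_n^*\in\mathcal L_n$, and $\max_i\|\beta_i\|$ is attained at an index with $\theta_i\le y_i$.*

*Proof.* Let $I=\{l:\ell_l(x_k)=\theta_k\}$ and $g=\max_l(\ell_l-s1\{l\in I\})$. For small $s>0$, the difference $\theta_i-g(x_i)$ vanishes off $I$, lies in $[0,s]$ on $I$, and equals $s$ at $i=k$. Now (A.5) gives the inequality.

If $\theta_k>y_k$, it follows that $\ell_l(x_k)=\theta_k$ for some $l$ with $\theta_l<y_l$. Then $f_n^*(x_k)=\theta_k$ and $\|\beta_k\|\le\|\beta_l\|$. ∎

**Lemma 4.** *Let $d$ design points span a simplex $F$, and let $x$ be a design point off its hyperplane. Suppose that all remaining design points lie strictly on the other side, and that their segments to $x$ meet the relative interior of $F$. Then $x$ and the vertices of $F$ are vertices of the design hull.*

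*Proof.* The claim for $x$ is clear. Suppose that a vertex of $F$ is a convex combination of other design points. Grouping terms writes it as a convex combination of the other vertices of $F$ and of the crossing points. This is impossible, since it is an extreme point of $F$. ∎

### A.3 Local consistency

Let $\xi_i=\varepsilon_i1\{x_i\notin Q_0\}$, where $Q_0$ is a deterministic Borel set, possibly empty. Let $K$ be a convex body and $M=n|K|$. Call $K$ *$\lambda$-regular for $\xi$* if, for every convex $A\subset K$,
$$\big|\#\{i:x_i\in A\}-n\mathbb P(x_1\in A)\big|\le\lambda M^{1-\chi},\qquad\Big|\sum_{x_i\in A}\xi_i\Big|\le\lambda M^{1-\chi},$$
and if in addition
$$\sum_{x_i\in K}|\xi_i|1\{|\xi_i|>M^\gamma\}\le\lambda M^{1-\gamma/2}.$$
Singletons are convex, so deleting an observation at most doubles $\lambda\ge1$. For $m(z)\ge1$, put $K_z=Q(z,m(z)^\alpha)$.

**Lemma 5.** *Let $m(z^\circ)\ge1$ and $r\ge1$, and let the sample have size $n$ or $n-1$. Consider the event that some $K_z\supset Q(z^\circ,1)$ with $m(z)\ge r$ is not $1$-regular. Its probability is at most $Cr^{-1/4}$ under A4, and at most $C_qr^{-q}$ for every $q$ under A5.*

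*The same bounds, with $r=n$, hold for the event that $\Omega$ is not $1$-regular. The constants do not depend on $z^\circ$ or $Q_0$, and they depend on $\kappa$ only through its bounds.*

*Proof.* For a power of two $\mu$, consider those sets $K=K_z\supset Q(z^\circ,1)$ with $\mu/2<n|K|\le\mu$. Let $W$ be their union.

*Step 1: A polynomial number of enclosing parallelotopes.* Choose affine coordinates in which $[-1,1]^d\subset Q(z^\circ,1)\subset[-C,C]^d$. By (A.2), each $K$ lies within distance $C\mu/m(z^\circ)$ of the origin. Since $K+[-1,1]^d\subset2K$, the hull of the lattice points of $2K$ contains $K$.

Choose $d$ of these lattice points, $v_1,\dots,v_d$, with the largest absolute determinant. By Cramer's rule, $K$ lies in the parallelotope $\{\sum t_lv_l:|t_l|\le1\}$, whose volume is at most $C|K|$. At most $C\mu^C$ parallelotopes arise.

*Step 2: Truncation.* In the original coordinates, Step 1 gives $n|W|\le C\mu^d$. Under A4 we can do better. Each $K$ is then a box. It lies in a box centered at $z^\circ$, of volume at most $4^d\mu/n$, whose sides are those of $Q(z^\circ,1)$ multiplied by powers of two. Hence $n|W|\le C\mu(\log2\mu)^d$.

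By Markov's inequality, $|\xi_i|\le\mu^{2/3}$ for all $x_i\in W$, except with probability $C\mu^{-1/4}$ under A4 or $C_q\mu^{-q}$ under A5. We may thus replace $\xi_i$ by $\bar\xi_i=\xi_i1\{|\xi_i|\le\mu^{2/3}\}$, whose conditional mean is $O(\mu^{-2/3})$.

*Step 3: Discrepancy.* Split each parallelotope into $k^d$ congruent cells, where $k=\lceil\mu^{1/(6d)}\rceil$. Consider the sums of $1$, $\bar\xi_i$, $|\bar\xi_i|$ and $|\bar\xi_i|1\{|\xi_i|>(\mu/2)^\gamma\}$ over each cell. By Bernstein's inequality, all of them lie within $\mu^{3/4}$ of their means, except with probability $C\mu^C\exp(-c\mu^{1/12})$.

The boundary of a convex set meets at most $Ck^{d-1}$ cells. The first two errors in the definition of regularity are therefore at most $C(\mu/k+k^d\mu^{3/4})\le C\mu^{1-1/(6d)}$. The third sum is at most $C\mu^{1-\gamma}$. These bounds suffice for large $\mu$, and we sum over $\mu\ge r$. For $\Omega$, use $W=\Omega$ and a single enclosing box. ∎

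In the next two proofs we may take $f\in\mathcal L_n$ to be a finite maximum of affine functions. Indeed, the maximum of supporting planes of $f$ at the design points and at a given interior point $z$ belongs to $\mathcal L_n$, is at most $f$, and equals $f$ at $z$. Write $e=f-f_0$ and $e_i=e(x_i)$.

**Lemma 6.** *Let $\mathcal G$ be the event that, for the sample and for every subsample, all least squares solutions satisfy $f\ge f_0-\eta$ on $\Omega$ and some fitted value is at most $B$. Then $\mathbb P(\mathcal G)\to1$ under A4, and $\mathbb P(\mathcal G^c)\le C_qn^{-q}$ under A5.*

*Proof.* By Lemma 5 and the moment assumptions, it suffices to prove both properties when $\Omega$ is $2$-regular for $\varepsilon$ and $\sum\varepsilon_i^2\le2\sigma^2n$.

Taking $g=f_0$ in (A.5) gives $\sum e_i^2\le2\sigma^2n$. The convex set $A=\{f\le B\}$ therefore contains at least $n/3$ design points, and so $|A|\ge c$.

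Suppose that $e(x)<-\eta$. Take a supporting plane of $f_0$ at $x$ with bounded slope, and lower it by $\eta/2$ to obtain $\ell$. The function $w=(\ell-f)_+$ has a maximum $w^*\ge\eta/2$, at $x^*$ say. Since $\ell-f$ is concave and at least $-C$ on $A$, we have $w\ge w^*/2$ on $x^*+c\eta(A-x^*)$. This set contains at least $c\eta^dn$ design points.

Where $w>0$ we have $e\le-\eta/2$. Use (A.5) with $g=f+w$, and integrate over the convex level sets of $w$. This gives
$$c\,\eta^{d+1}n\,w^*\le-\sum_i\varepsilon_iw(x_i)\le Cn^{1-\chi}w^*,$$
which is impossible because $(d+1)\gamma<\chi$. ∎

The next lemma rests on the fact that an error at one point either produces an error at a much deeper point or can be reduced by a local change of the fit.

**Lemma 7.** *There is a constant $R_0$ with the following property. Suppose that $\mathcal G$ holds, that $\varepsilon_i\le\xi_i$ for all $i$, and that $r\ge R_0$. Call $z$ admissible if $m(z)\ge r$ and $K_z\supset Q(z^\circ,1)$. If $K_z$ is $4$-regular for $\xi$ for every admissible $z$, then*
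$$f(z)-f_0(z)\le m(z)^{-\alpha}$$
*for all admissible $z$ and all $f\in\mathcal L_n$. The statement also holds for subsamples, and regularity may refer to any design density with fixed positive bounds.*

*Proof.* Suppose not. Choose a violating admissible $z$ whose depth $m=m(z)$ exceeds half the supremum of the depths of such points. Put
$$T=m^{-\alpha},\qquad\tau=T/(8B),\qquad U=Q(z,\tau),\qquad M=n|K_z|=m^{1+d\alpha}.$$
Since $\eta\le Cm^{-\gamma}$, we have $\eta\le T/10$ when $R_0$ is large. Let $g$ be the supremum of the affine functions that are at most $f$ on $\Omega$ and at most $f_0+T/2$ on $U$. Then $f_0-\eta\le g\le f$.

*Step 1: $g=f$ outside $K_z$.* Suppose that $g(x)<f(x)$ for some $x\in\Omega\setminus K_z$. A supporting plane $\ell$ of $f$ at $x$ then exceeds $f_0+T/2$ at some $u\in U$. Since $\ell-f_0$ is concave, the midpoint $z'=(u+x)/2$ has $e(z')\ge(T/2-\eta)/2\ge T/5$.

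Lemma 1(a) and (b) give $m(z')\ge cm^{1+\alpha}$ and $K_z\subset Q(z',5m^\alpha)$. For large $R_0$ we get $m(z')^\alpha>5m^\alpha$. So $z'$ is admissible, violates the bound, and has depth above $2m$. This contradicts the choice of $z$.

*Step 2: The gain from lowering $f$.* Put $g'=\max(g,f-T)$ and $w=f-g'\in[0,T]$. Convexity gives $f_0\le f_0(z)+T/4$ on $U$. On a convex half of $U$ we have $f\ge f(z)$, and hence $e\ge3T/4$ and $w\ge T/4$. By regularity, this half contains at least $c\tau^dm$ design points. With $w_i=w(x_i)$,
$$\sum_i(e_i)_+w_i\ge c\,m^{1-(d+2)\alpha}.\tag{A.6}$$

*Step 3: The noise.* By (A.5), $\sum e_iw_i\le\sum\xi_iw_i$. Let $B'=2M^\gamma+B$ and $\tilde w=\min(f,B')-\min(g',B')$, so that $0\le\tilde w\le w$. Integrating over the convex sublevel sets of $f$ and $g'$ in $K_z$ gives $|\sum\xi_i\tilde w_i|\le CM^{1+\gamma-\chi}$.

Where $w_i\ne\tilde w_i$ we have $e_i>2M^\gamma$. Therefore
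$$\xi_i(w_i-\tilde w_i)\le\tfrac12(e_i)_+w_i+|\xi_i|1\{|\xi_i|>M^\gamma\}.$$
Sum over $x_i\in K_z$ and use $e\ge-\eta$. This yields
$$\sum_i(e_i)_+w_i\le C\big(\eta M+M^{1+\gamma-\chi}+M^{1-\gamma/2}\big)\le Cm^{1+d\alpha-\gamma/2}.$$
Since $\gamma/2=4d\alpha>(2d+2)\alpha$, this contradicts (A.6) for large $R_0$. ∎

### A.4 Creating spikes

Say that the fit has a *$\delta$-spike at $j$* if every least squares solution $f$ satisfies both of the following:

- $f-f_0\ge c_0/\delta$ on $\Omega\cap Q(z_j,11)$;
- all subgradients of $f$ at $z_j$ have norm at least $c_0/(\delta h_j)$.

**Lemma 8.** *Assume A4 or A5. There are $c_0,\delta_0>0$ such that the following hold.*

*(a) If $\delta_j\in[0,\delta_0]$ are deterministic and $\sum_j\delta_j\to\infty$, then, with probability tending to one, there is a $\delta_j$-spike at some $j$ with $\delta_j>0$.*

*(b) For each $j$ and each $\delta_j\in(0,\delta_0]$, the fit to $n+1$ observations has a $\delta_j$-spike at $j$ with probability at least $c\delta_j$.*

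*Proof.* Choose $b>0$ such that $\mathbb P(\varepsilon_1\le-b)>0$ and $\mathbb P(\varepsilon_1\ge4b)>0$.

*Step 1: A place for a facet.* Fix $z=z_j$. Let $\psi$ be an affine function with $\psi(z)=0$, $\psi\ge0$ on $\Omega_1$, and $\max_{Q(z,1)}\psi=1$. Then
$$\|x-z\|_z\le C(1+\psi(x)_+),\qquad x\in\Omega.\tag{A.7}$$
For $\psi(x)\le0$ this is Lemma 1(d). Otherwise, apply that case to $(x+\psi(x)p)/(1+\psi(x))$, where $p\in Q(z,1)$ has $\psi(p)=-1$.

By Lemma 1(a), $\|o-z\|_z\to\infty$ uniformly in $j$. So the first half of $[z,o]$ contains a point $z^+$ with $\psi(z^+)=13$, and $E(z^+)\supset E(z)/2$. Put $v_0=f_0(z^+)$.

In the rest of this step, distances refer to coordinates adapted to $z$. Let $G$ be a ball about $z^+$ of constant radius $\tau\le1/4$, so small that $|f_0-v_0|\le b/2$ on $G$. This is possible because $f_0$ is bounded and convex. In the hyperplane $\{\psi=13\}$, take a regular $(d-1)$-simplex with center $z^+$ and circumradius $\tau/2$. Let $G_1,\dots,G_d$ be balls of a small constant radius about its vertices.

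For points $u_k\in G_k$, let $F=\operatorname{conv}(u_1,\dots,u_d)$. Let $\phi$ be the affine function that vanishes on $F$ and has $\phi(z)=-13$. If the balls are small, the coefficients of $\phi$ are uniformly close to those of $\psi-13$. By (A.7), we can therefore ensure that:

- $\phi\le-1$ on $Q(z,11)$;
- $\phi(v)\ge c(1+\|v-z\|_z)$ for all $v\in\Omega$ with $\psi(v)\ge14$;
- the segment $[z,o]$ meets $F$.

Let $F'$ be $F$ shrunk by one half about its centroid. Let $X_j$ be the set of points with $\phi<0$ that lie within distance $\delta_j$ of $F'$. Its volume in the original coordinates is at least $c\delta_j/n$. For small $\delta_0$, it lies in $G\setminus\bigcup_kG_k$.

Take $x\in X_j$, and let $v\in\Omega$ either lie in $Q(z,11)$ or satisfy $\psi(v)\ge14$. The line through $x$ and $v$ meets $\{\phi=0\}$ at
$$p=x+\mu(v-x),\qquad|\mu|\le C\delta_j/(1+\|v-z\|_z).\tag{A.8}$$
Here $\mu<0$ in the first case and $\mu>0$ in the second. For small $\delta_0$, the point $p$ lies in the relative interior of $F$.

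Finally, any $v\in G$ has $m(v)\le C$ and $Q(z_j,1/2)\subset Q(v,C)$. By the packing bound, each point lies in at most $C$ of the sets $X_j$.

*Step 2: Certificates.* A *certificate at $j$* consists of design points $u_k\in G_k$, $k\le d$, with fitted values at most $v_0+2b$, and a design point $x\in X_j$ with fitted value at least $v_0+3b$.

Given a certificate, (A.8) and convexity show that every solution $f$ satisfies
$$f(v)\ge f(x)+b/|\mu|\ge v_0+3b+c/\delta_j,\qquad v\in\Omega\cap Q(z,11).$$
Let $p_0=z+s(o-z)$ be the point where $[z,o]$ meets $F$. Then $sh(o)\le h(p_0)\le Ch_j$, so $\|p_0-z\|\le Ch_j$. Also $f(z)-f(p_0)\ge c/\delta_j$. For small $c_0$ and $\delta_0$, a certificate thus implies a $\delta_j$-spike.

*Step 3: Adding an observation.* Call $j$ *prepared* if each $G_k$ contains exactly one design point $u_k$ and no other design point has $\psi<14$. Call $j$ *open* if, in addition, the fitted values at the $u_k$ are at most $v_0+2b$.

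Suppose that $\mathcal G$ holds and $j$ is open. Add an observation $(x,y)$ with $x\in X_j$ and error at least $4b$, so that $y\ge v_0+3b$. For a design point $x_l$ with $\psi(x_l)\ge14$, (A.8) gives
$$\ell_l(x)=\frac{\ell_l(p)-\mu\theta_l}{1-\mu}\le v_0+2b+C\delta_j\le y,$$
provided $\delta_0$ is small. By Lemma 4, $x$ and the $u_k$ are vertices of the new hull, so they too have supporting planes. The old fitted vector extended by $y$ is therefore feasible. By (A.5) it is the new fit, and it has a certificate at $j$.

*Step 4: Many indices are open.* Fix $r\ge R_0$, and let $r'$ be large depending on $r$. Let $\mathcal N_j$ be the event that $\varepsilon_i\le-b$ whenever $x_i\in Q(z_j,r')$. Let $\mathcal E_j=\mathcal N_j\cap\{j\text{ is prepared}\}$.

Given $\mathcal N_j$, the observations are i.i.d., and for large $n$ their design density has bounds that do not depend on $r'$. Errors outside $Q(z_j,r')$ keep their law. Hence $\mathbb P(\mathcal E_j\mid\mathcal N_j)\ge c$ and $\mathbb P(\mathcal E_j)\ge c(r')$.

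Apply Lemma 5 conditionally on $\mathcal N_j$, with $Q_0=Q(z_j,r')$ and $z^\circ=z_j$. The resulting regularity event $\mathcal R_j$ satisfies
$$\mathbb P(\mathcal E_j\setminus\mathcal R_j)\le Cr^{-1/4}\,\mathbb P(\mathcal E_j).\tag{A.9}$$

We claim that $j$ is open on $\mathcal E_j\cap\mathcal R_j\cap\mathcal G$. Otherwise $\hat f_n-f_0>b$ at some $u_k$. By Lemma 3, some plane $\ell_l$ with $\theta_l<y_l$ passes through the fitted value at $u_k$. Then $\varepsilon_l>-\eta>-b$, so $x_l\notin Q(z_j,r')$. At $z'=(u_k+x_l)/2$ we have $\hat f_n-f_0\ge\ell_l-f_0\ge b/3$. Lemma 1 gives $m(z')\ge cr'$ and $Q(z_j,1)\subset Q(z',C)$. Since $\varepsilon_i\le\xi_i$ on $\mathcal N_j$, this contradicts Lemma 7 when $r'$ is large.

By (A.7), the event $\mathcal E_j$ depends only on the observations in $Q(z_j,r')$. The observations in two such sets are within total variation distance $C(r')/n$ of a Poisson process. For a Poisson process, the two events become independent if one of them ignores the points in the intersection. Hence
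$$|\operatorname{Cov}(1_{\mathcal E_j},1_{\mathcal E_{j'}})|\le Cn|Q(z_j,r')\cap Q(z_{j'},r')|+C(r')/n .$$
If $\sum\delta_j\to\infty$, Lemma 2(d) with arbitrarily small $\zeta$ shows that $\sum\delta_j1_{\mathcal E_j}$ has variance $o((\sum\delta_j)^2)$.

Let $\Sigma=\sum_{j\text{ open}}\delta_j$. By (A.9) and Markov's inequality, $\Sigma\ge c(r')\sum\delta_j$ with probability at least $1-Cr^{-1/4}-o(1)$. As $r$ is arbitrary, $\Sigma\to\infty$ in probability.

*Step 5: Counting.* In a sample of size $n+1$, call $i$ *pivotal* if $\theta_i=y_i$, the sample has a certificate, and the sample without $i$ has none. Deleting $i$ does not change the other fitted values, so a pivotal index belongs to every certificate. There are thus at most $d+1$ pivotal indices.

Suppose that the first $n$ observations satisfy $\mathcal G$ and have no certificate. By Steps 1 and 3, the index $n+1$ is then pivotal with conditional probability at least $c\Sigma/n$. Exchangeability gives
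$$\mathbb E\big[\Sigma\,1\{\mathcal G,\text{ no certificate}\}\big]\le C .$$
Since $\Sigma\to\infty$ in probability, (a) follows.

For (b), fix a large $r$ in (A.9). Then $\mathbb P(\mathcal G,\ j\text{ open})\ge c$. So the event of Step 3 has probability at least $c\delta_j/n$ for each of the $n+1$ choices of the added observation. These events are disjoint, because the added point is the only design point in $\{\psi<14\}\setminus\bigcup_kG_k$. ∎

### A.5 Bounding the steep planes

Assume A5. Let $R_j$ be $R_0$ plus the supremum of $m(z)$ over those $K_z\supset Q(z_j,1)$ that are not $2$-regular for $\varepsilon$, where $\sup\emptyset=0$. For a large constant $C_1$, put
$$\rho_j=C_1R_j,\qquad L_j=Q(z_j,\rho_j),\qquad Y_j=\sum_{x_i\in L_j}(1+|\varepsilon_i|).$$
Call a family of nonnegative random variables $(U_j)$ *light* if $\sup_{n,j}\mathbb EU_j^q<\infty$ for every $q$. By Lemma 5 and the Cauchy–Schwarz inequality, $(\rho_j)$ and $(Y_j)$ are light. Define
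$$U_j^+=\sum_{j'}U_{j'}1\{L_j\cap L_{j'}\text{ contains a design point}\},\qquad\Theta_j=Y_j^+ .$$

**Lemma 9.** *Under A4, if $(U_j)$ is light, then so is $(U_j^+)$.*

*Proof.* Let $s_{j1},\dots,s_{jd}$ be the side lengths of the box $E(z_j)$, and put $\upsilon_{jj'}=\exp(-\frac12\sum_l|\log(s_{jl}/s_{j'l})|)$. All these boxes have volume $1/n$, so $n|Q(z_j,r)\cap Q(z_{j'},r)|\le r^d\upsilon_{jj'}$. The indicator in $U_j^+$ thus has mean at most
$$C\inf_{r\ge1}(r^d\upsilon_{jj'}+r^{-d})\le C\upsilon_{jj'}^{1/2}.$$
By the packing bound, at most $C$ indices share the vector $(\lfloor\log s_{jl}\rfloor)_l$. Hence $\sum_{j'}\upsilon_{jj'}^p\le C_p$ for every $p>0$. The inequalities of Minkowski and Hölder finish the proof. ∎

**Lemma 10.** *On $\mathcal G$, the following hold for the fit to the sample and for the fit to any subsample, with the same sets $L_j$.*

*(a) Let $\ell$ be affine with slope $\beta$. Suppose that $\ell(x_k)\le\theta_k$ for all $k$ and that $t=\max_\Omega\ell\ge7B$. Then $\ell$ can be assigned to an index $j$ such that*
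$$\Omega\cap\{\ell\ge-B\}\subset L_j,\qquad t\le C\rho_jh_j\|\beta\| .$$

*(b) For each facet of the design hull, the part of $\Omega$ on or beyond its hyperplane lies in some $L_j$.*

*(c) If $x_i\in\bigcup_jL_j$, then $\theta_i+B\le C\sum_{j:\,x_i\in L_j}Y_j$. Otherwise $\theta_i<7B$.*

*Proof.* (a) Some $\theta_k$ is at most $B$, so $\|\beta\|\operatorname{diam}\Omega\ge6t/7$. Let $x^*$ maximize $\ell$ over $\Omega$. Let $z$ maximize $\ell$ over $\Omega_1$, and let $z$ be attached to $j$. Take $x\in\Omega$ with $\ell(x)\ge-B$.

Suppose first that $\ell(z)\ge3B$. The solution $\max(\hat f_n,\ell)$ exceeds $f_0+1$ at $z'=(x+z)/2$, and $Q(z_j,1)\subset Q(z',11)$. We may assume $R_0^\alpha\ge11$. Lemma 7 then forces $m(z')<R_j$, and Lemma 1(b) gives $\|x-z\|_z\le CR_j$.

Suppose next that $\ell(z)<3B$. By Lemma 1(d), both $x^*$ and $(x+x^*)/2$ lie in $Q(z,C)$, so $\|x-z\|_z\le C$. In both cases (A.4) gives $x\in L_j$.

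The set $\Omega\cap\{\ell\ge-B\}$ contains $x^*+(ct/\|\beta\|)(\Omega-x^*)$. Comparing inradii gives the bound on $t$.

(b) Apply (a) to $-B+s\phi$, where $\phi$ is the outward signed distance from the hyperplane and $s$ is large.

(c) If $\theta_i\ge7B$, then (a) applies to every plane with $\ell_l(x_i)=\theta_i$. So $x_l$ and $x_i$ lie in a common $L_j$. Use Lemma 3 and the bound $y_l-\theta_l\le|\varepsilon_l|+1$. ∎

**Lemma 11.** *Fix $q\ge1$. Let $Z_j=\rho_j^qh_j\max\|\beta_i\|$, where the maximum is over the planes $\ell_i$ assigned to $j$ that have $\theta_i\le y_i$, and $\max\emptyset=0$. Then $\mathbb P(Z_j>t,\ \mathcal G)\le C_q/t$. Under A4, the restriction $\theta_i\le y_i$ can be dropped.*

*Proof.* Let $\ell_i$ be assigned to $j$. By the optimality conditions for $\beta_i$ and Carathéodory's theorem, $\beta_i$ is a positive multiple of $x_i-\bar x$. Here $\bar x$ is a convex combination of at most $d$ other design points, each satisfying $\ell_i(x_k)=\theta_k$. These points and $x_i$ lie in $L_j$, and
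$$\|\beta_i\|\,\|x_i-\bar x\|=\theta_i-\ell_i(\bar x)\le\theta_i+B.\tag{A.10}$$
The right side is at most $CY_j$ if $\theta_i\le y_i$, and at most $C\Theta_j$ in general. Let $x_k$ have the largest weight in $\bar x$. Then $x_k$ lies within distance $d\|x_i-\bar x\|$ of the affine hull of $x_i$ and the remaining points.

We now replace all local quantities by majorants that do not involve $x_k$. Define $R_j^k$ like $R_j$, using $1$-regularity for the sample without $k$. Restoring observation $k$ preserves $2$-regularity when $M\ge\varepsilon_k^2$. Hence $\rho_j\le\tilde\rho_j=C_1(2R_j^k+\varepsilon_k^2)$. Put
$$\tilde L_j=Q(z_j,\tilde\rho_j),\qquad\tilde Y_j=1+|\varepsilon_k|+\sum_{l\ne k:\ x_l\in\tilde L_j}(1+|\varepsilon_l|).$$
For the first assertion, put $\tilde\Theta_j=\tilde Y_j$. For the second, let $\tilde\Theta_j$ be the sum of the $\tilde Y_{j'}$ for which $\tilde L_j\cap\tilde L_{j'}$ contains a design point other than $x_k$. These families are light, in the last case by the proof of Lemma 9. In both cases $\theta_i+B\le C\tilde\Theta_j$.

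If $Z_j>t$, then for some $k$ the point $x_k$ lies in $\tilde L_j$ and within distance $C\tilde\Theta_j\tilde\rho_j^qh_j/t$ of one of at most $d\tilde Y_j^d$ proper affine subspaces. These subspaces are determined by the other points. By (A.3), the conditional probability of this event, given everything except $x_k$, is at most
$$C\,\tilde Y_j^d\,\tilde\Theta_j\,\tilde\rho_j^{\,q+d-1}/(nt).$$
Take expectations and sum over $k$. ∎

### A.6 Proof of Theorem 1

(i) Put $\delta_j=\min\{\delta_0,c_0\omega_n/N_n(S)\}$ if $Q(z_j,11)$ meets $S$, and $\delta_j=0$ otherwise. By Lemma 2(b), $\sum\delta_j\ge c\min\{N_n(S),\omega_n\}\to\infty$. Apply Lemma 8(a).

(ii) Since $N_n(S)\ge c$, we may assume that $tN_n(S)\ge16B$. On $\mathcal G$ the error is at least $-1$, so only large positive errors matter.

Let $r_j=\max\{1,\min_{x\in S}\|x-z_j\|_{z_j}\}$. Suppose that a plane of the estimator exceeds $tN_n(S)/2$ on $S$, and let it be assigned to $j$. By Lemma 10(a), $\rho_j\ge r_j$ and $Z_j\ge c\,tN_n(S)\,r_j^{q-1}$. By Lemma 11, the probability that this happens on $\mathcal G$ is at most
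$$\frac{C_q}{tN_n(S)}\sum_jr_j^{1-q}.$$
For large $q$, Lemma 2(b) bounds the sum by $CN_n(S)$. ∎

### A.7 Proof of Theorem 2

Put $N=(\log n)^{d-1}$, so that $J\asymp N$ by (1) and Lemma 2(b). A superscript $(-i)$ refers to the sample without observation $i$. Let $H$ be the design hull. On each facet of $H$, let $\bar f$ be the affine interpolant of the fitted values at its vertices.

Suppose that $x_i=(1-\delta)p$ with $0<\delta<1$, where $p$ is the first point of $H^{(-i)}$ on the ray from $\mathbf 0$ through $x_i$. Define
$$T_i=\bar f^{(-i)}(p)+\frac{y_i-\bar f^{(-i)}(p)}{\delta}.$$
Otherwise put $T_i=-\infty$. If $\theta_i=y_i$, convexity gives $f(\mathbf 0)\ge T_i$ for every $f\in\mathcal L_n$, and also $\ell_i(\mathbf 0)\ge T_i$.

*Step 1: The structure of the high planes.* Let $D=N^\zeta$ for a small constant $\zeta>0$. We show that, with probability tending to one, the following event $\mathcal C$ occurs: $\mathcal G$ holds, all $\theta_l\le D$, and
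$$\ell_i(\mathbf 0)>N/D\quad\text{implies}\quad\theta_i=y_i\ \text{ and }\ \ell_i(\mathbf 0)=T_i .$$
Together with Theorem 1(i), this proves the last assertion of the theorem.

By lightness and Lemma 10(c), we may assume that $4\rho_j\le D$ and $\theta_l\le D$ for all $j$ and $l$. Put $\delta_1=N^{-0.95}$ and $\delta_2=N^{-0.1}$, and measure distances in coordinates adapted to $z_j$. Consider the following configurations of design points in $Q(z_j,D)$:

- a point within $\delta_1$ of the hull of at most $d-1$ others;
- a point within $\delta_1$ of the hull $F$ of $d$ others, and within $\delta_2$ of the relative boundary of $F$;
- a point within $\delta_1$ of such an $F$, with a further point within $\delta_2$ of the hyperplane of $F$.

Their expected number, summed over $j$, is at most $CJD^C\delta_1\delta_2$. This tends to zero for small $\zeta$, so we may assume that none occurs.

Let $\ell_i(\mathbf 0)>N/D$, and let $\ell_i$ be assigned to $j$. Then $\mathbf 0\in L_j$ and $h_j\|\beta_i\|\ge cN/D^2$. Since $\|v\|_{z_j}\le\|v\|/h_j$, (A.10) places $x_i$ within $\delta_1$ of $\bar x$. Hence $\bar x$ involves exactly $d$ points, and their hull $F$ contains the $(d-1)$-dimensional ball of radius $\delta_2/2$ about $\bar x$.

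Write $\ell_i=\ell^\parallel+\ell^\perp$, where $\ell^\perp$ vanishes on $F$ and $\ell^\parallel$ is constant along the normals of $F$ in the adapted coordinates. Since $-B\le\ell_i\le D$ on $F$, the slope of $\ell^\parallel$ is at most $CD/\delta_2$. In particular, $|\ell^\parallel|\le N^{0.2}$ on $Q(z_j,D)$. By (A.10), the slope of $\ell_i$ from $\bar x$ to $x_i$ is at least $cN/D^2$. Consequently
$$0<\ell^\perp(x_i)\le CD,\qquad\ell^\perp(\mathbf 0)\ge N/(2D).$$

Let $x_l$ be a design point other than $x_i$ and the vertices of $F$. Let $v$ be the last point of $[x_i,x_l]$ in $Q(z_j,D)$. We claim that $\ell^\perp(v)\le-N^{0.8}$.

If $v=x_l$, then $v$ is at distance at least $\delta_2$ from the hyperplane, and $\ell^\perp$ has slope at least $N^{0.9}$. The inequality $\ell_i(x_l)\le D$ fixes the sign. If $v\ne x_l$, then $v/2\notin L_j$, so $\ell_i(v)+\ell_i(\mathbf 0)<-2B$. The claim follows in both cases.

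Thus $F$ is a facet of $H^{(-i)}$. Each segment $[x_i,x_l]$ crosses its hyperplane within distance $CD^2N^{-0.8}$ of $x_i$, and so does the ray from $\mathbf 0$ through $x_i$. All these crossings lie in the relative interior of $F$. By Lemma 4, $x_i$ and the vertices of $F$ are vertices of $H$. In particular, $\theta_i\ge y_i$.

Suppose that $\theta_i>y_i$. Lemma 3 gives $l$ with $\theta_l<y_l$ and $\ell_l(x_i)=\theta_i$. Then $x_l$ is not a vertex of $H$. The function $\ell_l-\ell_i$ vanishes at $x_i$ and is nonpositive on $F$, so it is nonpositive at $x_l$. This gives $\theta_l\le\ell_i(x_l)\le\ell_i(v)<-B$, contradicting $\mathcal G$.

Hence $\theta_i=y_i$. Then $\ell_i=\bar f^{(-i)}$ on $F$, and so $\ell_i(\mathbf 0)=T_i$.

*Step 2: The normalization.* On each facet of $H$ visible from $\mathbf 0$, let $\nu$ be surface measure multiplied by the distance from $\mathbf 0$ to the hyperplane of the facet. Thus $\nu(F)=d\,|\operatorname{conv}(\mathbf 0,F)|$. Put $\Psi(u)=\mathbb E(\varepsilon_1-u_+)_+$, which is positive, bounded and $1$-Lipschitz. Define
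$$\Lambda=n\int\kappa(p)\,\Psi\big(\bar f(p)-f_0(p)\big)\,d\nu(p),\qquad a_n=\mathbb E\Lambda.\tag{A.11}$$
Let $V$ be $n$ times the total mass of $\nu$. The cones $\operatorname{conv}(\mathbf 0,F)$ have disjoint interiors, so Lemma 10(b) gives $V\le d\sum_j\rho_j^d$ on $\mathcal G$. Always $V\le dn$. Hence $a_n\le C\,\mathbb EV\le CN$.

Each open index $j$ with $\mathbf 0\in Q(z_j,11)$ contributes at least $c$ to $\Lambda$, and a facet arises from at most $C$ indices. Since $\mathbb P(j\text{ open})\ge c$, Lemma 2(b) gives $a_n\ge cN$.

*Step 3: $\Lambda$ concentrates.* Let $\Lambda^{(-i)}$ be the same functional of the subsample, with the same factor $n$. We prove that
$$\sum_i\mathbb E\big(\Lambda-\Lambda^{(-i)}\big)^2=o(N^2).\tag{A.12}$$
Since $\Lambda,\Lambda^{(-i)}\le Cn$, Lemma 6 allows us to ignore $\mathcal G^c$.

Put $w_i=n\sum_{F\ni x_i}\nu(F)$, $W^2=\sum_iw_i^2$ and $\Gamma_i=\sum_{j:\,x_i\in L_j}\rho_j^d$. For a fixed design, $\Lambda$ is $CW$-Lipschitz in $\theta$. Projection is a contraction, so $\Lambda$ is also $CW$-Lipschitz in $\varepsilon$.

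The facets that differ between $H$ and $H^{(-i)}$ either contain $x_i$ or are visible from it. By Lemma 10(b), they contribute at most $C\Gamma_i$ to either functional, and $w_i\le C\Gamma_i$. By Lemma 9, $\sum_i\Gamma_i^2$ is at most a sum of $J$ light variables. So every $L^q$ norm of $W^2$ and of $\sum_i\Gamma_i^2$ is $O(N)$.

Fix $u\ge16B$ and put $e_i^0=\hat f^{(-i)}(x_i)-f_0(x_i)$. Call $i$ *bad* if $|e_i^0|>u$. This property does not depend on $\varepsilon_i$.

First let $i$ not be bad, and let $\Lambda_i(s)$ be the value of $\Lambda$ when $\varepsilon_i$ is replaced by $s$. At $s=e_i^0$, the other fitted values are those of the subsample. Hence $|\Lambda_i(e_i^0)-\Lambda^{(-i)}|\le C\Gamma_i$.

For $|s|\le u$, we have $|\Lambda_i(s)-\Lambda_i(e_i^0)|^2\le2u\int_{-u}^u(\Lambda_i')^2$. The Gaussian density is bounded below on $[-u,u]$. Together with the Gaussian Poincaré inequality, this gives
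$$\mathbb E_{\varepsilon_i}\big(\Lambda_i(\varepsilon_i)-\Lambda_i(e_i^0)\big)^2\le C_u\,\mathbb E_{\varepsilon_i}\Lambda_i'(\varepsilon_i)^2 .$$
Since $\sum_i\Lambda_i'(\varepsilon_i)^2\le CW^2$, these indices contribute at most $C_uN$ to (A.12).

Now let $i$ be bad. Then $\hat f^{(-i)}(x_i)>u/2$, so $x_i\in\bigcup_jL_j$. Lemmas 10(a) and 11, applied with sample size $n-1$, bound the expected number of bad indices by
$$C\sum_j\mathbb E\big[\rho_j^d\,1\{Z_j>cu,\ \mathcal G\}\big]+o(1)\le CNu^{-1/2}+o(1).$$
Put $\Delta_i^2=\sum_{l\ne i}(\theta_l-\theta_l^{(-i)})^2$, so that $|\Lambda-\Lambda^{(-i)}|\le C(W\Delta_i+\Gamma_i)$. By (A.5) for the subsample and the optimality of $\theta$, every convex $g$ satisfies
$$\Delta_i^2\le\sum_l(y_l-g(x_l))^2-\sum_{l\ne i}(y_l-\theta_l^{(-i)})^2 .$$

Take for $g$ the maximum of $-B$ and those planes $\ell_l^{(-i)}$ that are below $7B$ at $x_i$. Then $|g(x_i)|\le7B$ and $-B\le g(x_l)\le\theta_l^{(-i)}$. By Lemma 10(a), $g(x_l)=\theta_l^{(-i)}$ unless $x_l$ and $x_i$ lie in a common $L_j$. Lemma 10(c) now gives $\Delta_i^2\le C\sum_{j:\,x_i\in L_j}\Theta_j^3$.

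By Lemma 9, $\sum_{i\text{ bad}}\Delta_i^4$ is at most a sum of $J$ light variables. Hence
$$\mathbb E\Big[1_{\mathcal G}W^2\sum_{i\text{ bad}}\Delta_i^2\Big]\le\big(\mathbb E\,\#\{\text{bad }i\}\big)^{1/2}\Big(\mathbb E\Big[1_{\mathcal G}W^4\sum_{i\text{ bad}}\Delta_i^4\Big]\Big)^{1/2}\le CN^2u^{-1/4}+o(N^2).$$
Letting $n\to\infty$ and then $u\to\infty$ proves (A.12).

By the Efron–Stein inequality, $\operatorname{Var}\Lambda$ is at most the sum in (A.12). Thus $\Lambda/a_n\to1$ and $\Lambda^{(-n)}/a_n\to1$ in $L^2$. In particular, $a_{n-1}/a_n\to1$.

*Step 4: The intensity of high planes.* Let $\mathcal D$ be the event that all fitted values of the sample without $n$ satisfy $f_0(x_l)-\eta\le\theta_l^{(-n)}\le D$. Then $\mathbb P(\mathcal D)\to1$. On $\mathcal D$, convexity of $f_0$ gives $\bar f^{(-n)}\ge f_0-\eta$.

Let $a$ be any sequence with $a/a_n\to1$, and fix $t>0$. In the coordinates $x_n=(1-\delta)p$, the volume element is $(1-\delta)^{d-1}d\delta\,d\nu^{(-n)}(p)$. On $\mathcal D$, the inequality $T_n>ta$ reads
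$$\varepsilon_n>\bar f^{(-n)}(p)-f_0(p)+\delta\,ta\,(1+o(1)),$$
uniformly in $p$ and $\delta$. Integrating over $\delta$ and using the continuity of $\kappa$, we obtain on $\mathcal D$
$$n\,\mathbb P(T_n>ta\mid\text{the other observations})=\frac{\Lambda^{(-n)}+o(1)V^{(-n)}}{ta}.\tag{A.13}$$
By Steps 2 and 3, the right side tends to $1/t$ in $L^1$.

*Step 5: The limit.* Let $0<t<t'$, and write $P_k(t)=\mathbb P(\hat f_k(\mathbf 0)\le ta)$. Consider the events
$$\mathcal A_i=\{\hat f^{(-i)}(\mathbf 0)\le ta<T_i\le t'a\}.$$
On $\mathcal A_i$, convexity gives $\hat f^{(-i)}(x_i)<y_i$, and $x_i$ is a vertex of $H$. Hence $\theta_i=y_i$. All planes of the subsample remain feasible, and so they remain of minimum norm.

Thus $i$ is the only index with $\ell_i(\mathbf 0)>ta$, and the events $\mathcal A_i$ are disjoint. On $\mathcal A_i\cap\mathcal C$ we have $\hat f_n(\mathbf 0)=T_i\in(ta,t'a]$.

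Conversely, suppose that $\mathcal C$ holds and $ta<\hat f_n(\mathbf 0)\le t'a$. Then some $i$ has $\theta_i=y_i$ and $ta<T_i\le t'a$. The sample without $i$ satisfies the bounds that define $\mathcal D$. It also has a least squares solution, namely $\hat f_n$, whose value at $\mathbf 0$ is at most $t'a$. By Step 1, the probability that a subsample has such a solution is $P_{n-1}(t')+o(1)$.

Exchangeability and (A.13) now give
$$\Big(\frac1t-\frac1{t'}\Big)P_{n-1}(t)-o(1)\le P_n(t')-P_n(t)\le\Big(\frac1t-\frac1{t'}\Big)P_{n-1}(t')+o(1).$$
Take $a=a_n$. Since $a_{n-k}/a_n\to1$, these inequalities also hold with $n-k$ in place of $n$, for each fixed $k$.

By Helly's selection theorem, every subsequence has a further subsequence along which $P_{n-k}\to\Phi_k$ pointwise for all $k\ge0$. Theorem 1(ii) gives $\Phi_k(\infty)=1$. Summing the inequalities over fine partitions yields
$$1-\Phi_k(t)=\int_t^\infty\Phi_{k+1}(s)\,s^{-2}\,ds .$$
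The function $e^{-1/t}$ satisfies the same recursion. Iteration gives $|\Phi_0(t)-e^{-1/t}|\le t^{-k}/k!$ for every $k$. Hence $\Phi_0(t)=e^{-1/t}$. ∎

### A.8 Proof of Theorem 3

(i) Apply Lemma 8(a) with $\delta_j=\min\{\delta_0,c_0\omega_n/(nh_j)\}$. By Lemma 2(c), $\sum\delta_j\to\infty$.

(ii) Work on $\mathcal G$. By Lemma 3, only planes with $\theta_i\le y_i$ matter. By Lemmas 11 and 2(c), the probability that an assigned plane of this kind has $\|\beta_i\|>tn$ is at most $\sum_jC/(tnh_j)\le C/t$.

Every other plane has $\max_\Omega\ell_i<7B$, and hence $\|\beta_i\|h(x_i)\le8B$. Finally, $\mathbb P(\min_ih(x_i)\le8B/(tn))\le C/t$.

(iii) We may assume that $\omega_n\le\log\log n$. Move each of the $k$ coordinates of $x$ inward by $\omega_n^{1/3}n^{-1/k}$ to obtain $v_n$. Then $m(v_n)\to\infty$.

By Theorem 1(i) and Theorem 4(i), proved below, with probability tending to one every $f\in\mathcal L_n$ satisfies $f(x)-f(v_n)\ge c(\log n)^{k-1}\omega_n^{-1/3}$. A subgradient at $x$ has norm at least this difference divided by $\|x-v_n\|$. ∎

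### A.9 Proof of Theorem 4

(i) For the upper bound, apply Lemmas 5 and 7 with $\xi=\varepsilon$, $z^\circ=v_n$ and $r=m(v_n)$. The point $v_n$ is itself admissible. For the lower bound, use Lemma 6 and the inequality $\eta\le m(v_n)^{-\alpha}$.

(ii) Shrinking the domain and the design by a fixed factor divides $m$ by a constant. Lemmas 5 to 8 use A4 only through the fact that $\Omega$ is a box. We may therefore assume that $m_n(v_n)\le1$ for all $n$.

Then $m_n(v_{n+1})\le1$, so $v_{n+1}\in Q(z_j,5)$ for some $j$, by Lemma 2(a). Apply Lemma 8(b) with $\delta_j=\min\{\delta_0,c_0/t\}$. ∎
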